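# Testing Multiple Forecasters Strictly: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feinberg and Stewart showed that two false experts can simultaneously pass the *strict* cross-calibration test with positive probability only on a category one set of realizations. We give a short, elementary proof based on a single sum of squares. The proof yields more than their statement. For any finite number of experts, even with correlated randomization, there is a category one set of realizations outside which *every* expert fails the strict test almost surely. The argument uses the disjointness of the forecast intervals and does not apply to the ordinary test.

## 1 Introduction

A forecaster who knows nothing about the weather can still look competent. The calibration test of Dawid (1982) compares announced probabilities of rain with the frequencies of rain that follow them. Foster and Vohra (1998) showed that a forecaster who randomizes can pass it on every sequence of data, and Lehrer (2001) extended this to a much wider family of tests.

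Feinberg and Stewart (2007, 2008) asked what changes when several forecasters are tested together. Each announces an interval of probabilities, and the tester computes frequencies separately for each profile of announcements. In the strict version of their test, the intervals are disjoint. Their main theorem says that, whatever strategies false experts use, the realizations on which two of them pass together with positive probability form a category one set. This notion of smallness was brought to the testing of experts by Dekel and Feinberg (2006).

Their proof follows the experts' agreement.[^1] It finds a history after which two experts are likely to agree forever, and shows that their forecasts then concentrate on one path. It assembles these paths into countably many pure strategies. A separate proposition shows that each pure strategy is calibrated only on a category one set. The argument is written out for two experts.

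Our proof needs none of these steps. Suppose an expert passes the strict test, and his lowest interval is $[0,1/n)$. The frequencies following that forecast eventually stay a positive distance below $1/n$, while all other frequencies have their limit points at or above $1/n$. Some rational number $p$ lies in the gap, so a sum of squared deviations from $p$ grows quadratically with time. Yet after any finite history, Nature can hold the expectation of this sum to linear growth by choosing one sign correctly in each period. These two facts prove the theorem, for any number of experts at once.

The ingredients have precedents. Choosing each outcome to frustrate the forecaster goes back to Oakes (1985) and Dawid (1985). Belot (2013) used this to give a short proof that a deterministic forecaster is calibrated only on a category one set. V'yugin (2008) constructed a sequence that defeats a randomized forecaster whose point forecasts are a fixed distance apart. In our argument the gap is not given in advance, but is created by passing the test. Controlling a sum of squares through the sign of its cross term is the device of Blackwell (1956). Foster (1999) used it on behalf of the forecaster, and we use it on behalf of Nature. That frequencies along a topologically typical sequence avoid no value is familiar from the study of digit expansions; see Olsen (2004). Olszewski and Sandroni (2009) obtained a conclusion of the same form as ours for a different test, which requires the expert's entire theory in advance. We have not seen the argument below, or its conclusion for a single expert, elsewhere.

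We end with a complement that is not needed for the theorem. For two experts who randomize independently, we show that passing the *ordinary* test while eventually agreeing is also confined to a category one set.

[^1]: We refer throughout to the January 2007 working paper, where the main result is Theorem 1. We have not compared the text of the journal version.

## 2 The Strict Cross-Calibration Test

The space of realizations is $\Omega=\{0,1\}^{\infty}$, with the product topology. A set is of *category one* if it is contained in a countable union of closed sets with empty interior. Fix $n\ge 2$ and let

$$I_1=\left[0,\tfrac1n\right),\quad I_2=\left[\tfrac1n,\tfrac2n\right),\quad\ldots,\quad I_n=\left[\tfrac{n-1}{n},1\right].$$

There are $M$ experts. In each period $t=0,1,\ldots$ they simultaneously announce intervals, and then $\omega_t$ is revealed. We record the announcements as a profile $l_t=(l_t^1,\ldots,l_t^M)\in\{1,\ldots,n\}^M$. An *outcome* is a sequence $(\omega_t,l_t)_{t\ge0}$.

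A strategy assigns a distribution over intervals to each history $h_t=(\omega_s,l_s)_{s<t}$. Given a strategy profile and a realization $\omega$, write $\Pr_\omega$ and $E_\omega$ for probability and expectation over the forecasts. The main proof uses only the fact that experts do not see the future:

$$\text{the law of }(l_0,\ldots,l_T)\text{ under }{\Pr}_\omega\text{ depends only on }\omega_0,\ldots,\omega_{T-1}.\tag{1}$$

This holds when the experts randomize independently, as Feinberg and Stewart assume. It also holds when they share a random device.

For each profile $l$, let $\nu_T^l$ be the number of periods $t<T$ with $l_t=l$. When $\nu_T^l>0$, let $f_T^l$ be the average of $\omega_t$ over those periods. Call $l$ *recurrent* if $\nu_T^l\to\infty$. Expert $j$ *passes the strict cross-calibration test* at an outcome if, for every recurrent $l$, all limit points of $(f_T^l)_T$ lie in $I_{l^j}$. In particular, for recurrent $l$,

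$$\limsup_{T\to\infty} f_T^l<\frac1n\ \text{ if } l^j=1,\qquad\qquad \liminf_{T\to\infty} f_T^l\ge\frac1n\ \text{ if } l^j>1.\tag{2}$$

This is the definition of Feinberg and Stewart (2007, Section 2). As they point out, an expert who announces $I_1$ fails even if the frequency converges to $1/n$ from below. The *ordinary* cross-calibration test is defined in the same way, with each interval replaced by its closure.

## 3 False Experts: The Non-Manipulability of Strict Cross-Calibration

### 3.1 Any Number of Experts

If two experts pass, then at least one does. Theorem 1 of Feinberg and Stewart (2007) is therefore contained, for every $M\ge2$, in the following result.

**Theorem 1** *For any $M\ge1$ and any strategy profile satisfying (1), the set of realizations on which, with positive probability, at least one expert passes the strict cross-calibration test is a category one set in $\Omega$.*

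**Proof.** For $p\in[0,1]$, define

$$D_T^l(p)=\sum_{t<T:\ l_t=l}(\omega_t-p),\qquad Q_T(p)=\sum_l D_T^l(p)^2.$$

Thus $D_T^l(p)=\nu_T^l\,(f_T^l-p)$ whenever $\nu_T^l>0$.

**Lemma 1** *At any outcome where some expert passes the strict test, there is a rational $p\in[0,1]$ such that $Q_T(p)/T\to\infty$.*

**Proof of Lemma 1.** Let expert $j$ pass. There are finitely many profiles, so by (2) we can choose a rational $p\in(0,1/n)$ that exceeds $\limsup_T f_T^l$ for every recurrent $l$ with $l^j=1$. Every other recurrent $l$ has $\liminf_T f_T^l\ge 1/n>p$. Hence there is $\delta>0$ such that $|f_T^l-p|\ge\delta$ for all recurrent $l$ and all large $T$.

A profile used most often before time $T$ has $\nu_T^l\ge T/n^M$. For large $T$ it is recurrent, since the other profiles have bounded counts. Therefore $Q_T(p)\ge(\delta T/n^M)^2$ for all large $T$. ■

**Lemma 2** *For every $p\in[0,1]$ and every integer $k\ge1$, the set*

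$$B(p,k)=\{\omega \mid E_\omega Q_T(p)\ge 2T\ \text{ for all } T\ge k\}$$

*is closed and has empty interior.*

**Proof of Lemma 2.** We omit $p$ from $Q_T$ and $D_T^l$. By (1), $E_\omega Q_T$ depends only on $\omega_0,\ldots,\omega_{T-1}$, so $B(p,k)$ is closed.

In period $T$, only the sum indexed by $l_T$ changes, and it changes by $\omega_T-p$. Expanding the square gives

$$E_\omega Q_{T+1}=E_\omega Q_T+2(\omega_T-p)\,c_T+(\omega_T-p)^2,\qquad\text{where } c_T=E_\omega\big[D_T^{\,l_T}\big].\tag{3}$$

By (1), the number $c_T$ also depends only on $\omega_0,\ldots,\omega_{T-1}$. We may therefore extend any initial segment $\omega_0,\ldots,\omega_{s-1}$ recursively, setting $\omega_T=0$ if $c_T>0$ and $\omega_T=1$ otherwise. The middle term in (3) is then nonpositive for all $T\ge s$, and the last term is at most 1. Hence

$$E_\omega Q_T\le E_\omega Q_s+(T-s)<2T$$

for all large $T$. Every cylinder thus contains a point outside $B(p,k)$. ■

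Now suppose that some expert passes with positive probability on $\omega$. By Lemma 1 and the countability of the rationals, there is a single rational $p\in[0,1]$ for which $Q_T(p)/T\to\infty$ with positive $\Pr_\omega$-probability. Since $Q_T(p)\ge0$, Fatou's lemma gives $E_\omega Q_T(p)/T\to\infty$. Hence $\omega\in B(p,k)$ for some $k$. By Lemma 2, the union of these countably many sets is of category one. ■

Feinberg and Stewart note that their results extend from $\{0,1\}$ to a finite set $S$, and so does this proof. Replace the intervals by any finite partition of the simplex $\Delta(S)$ into at least two nonempty cells. Identify each element of $S$ with a vertex of $\Delta(S)$, and read squares and products as squared Euclidean norms and inner products.

In Lemma 1, the limit points associated with each forecast of the passing expert form a compact subset of the corresponding cell. If these compact sets covered $\Delta(S)$, every cell would be closed, contradicting connectedness. Their complement is therefore nonempty and relatively open, and we take $p$ to be a rational point in it. In Lemma 2, the identity $\sum_{v\in S}p_v(v-p)=0$ shows that some vertex $v$ satisfies $\langle v-p,c_T\rangle\le0$, and we set $\omega_T=v$. The last term in (3) is now at most 2, so we use $3T$ in place of $2T$.

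Theorem 1 also shows that the non-manipulability of the strict test does not come from comparing experts. By the Baire category theorem, no expert can pass it on every realization, even if he is alone or knows the strategies of the others. The manipulating strategy that Feinberg and Stewart (2007, Section 4.2) obtain from Lehrer (2001) therefore has no counterpart for the strict test.

### 3.2 Two Experts Who Agree

Two experts who both pass the strict test must announce the same interval from some period on, because the frequencies of a recurrent profile have a limit point in both of their intervals. We conclude by showing that, for two independent experts, this agreement is enough even without strictness at the endpoints. The plan of the proof is that of Feinberg and Stewart, with Lévy's lemma in place of their estimates. The last step is the argument of Oakes and Belot.

**Proposition 1** *Let $M=2$, and suppose the experts randomize independently given each history. The set of realizations on which, with positive probability, they both pass the ordinary cross-calibration test and agree in all but finitely many periods is a category one set in $\Omega$.*

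**Proof.** Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Section 12.15) states that if $(\mathcal F_t)$ is a filtration and $A_t\in\mathcal F_{t+1}$, then almost surely $A_t$ occurs infinitely often if and only if $\sum_t\Pr(A_t\mid\mathcal F_t)=\infty$.

Let $a(h)$ be the most likely forecast of expert 1 after history $h$, with ties broken downward. If $x$ and $y$ are the two mixed forecasts after $h_t$, then

$${\Pr}_\omega\big(l_t^1\ne a(h_t)\mid h_t\big)=1-\max_i x_i\le 1-\sum_i x_iy_i={\Pr}_\omega\big(l_t^1\ne l_t^2\mid h_t\big).$$

Apply Lévy's lemma to both sequences of events. Almost surely, if the experts eventually agree, then both eventually announce $a(h_t)$.

For a finite sequence $\sigma$ of profiles and any $\omega$, let $o(\sigma,\omega)$ be the outcome in which the forecasts begin with $\sigma$ and both experts announce $a(h_t)$ thereafter. If $\omega$ belongs to the set in the proposition, then expert 1 passes the ordinary test at $o(\sigma,\omega)$ for some $\sigma$. There are countably many $\sigma$, so it suffices to treat one.

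Along $o(\sigma,\omega)$, call period $t$ a *miss* if either $l_t^1=1$ and $\omega_t=1$, or $l_t^1>1$ and $\omega_t=0$. Let $W_T(\omega)$ count the misses before $T$. If expert 1 passes, the share of misses within each recurrent profile has upper limit at most $1-1/n$. Hence, for some $k$, the realization lies in

$$\left\{\omega \mid W_T(\omega)\le\left(1-\tfrac1{2n}\right)T\ \text{ for all }T\ge k\right\}.$$

The forecast $l_t^1$ is determined by $\omega_0,\ldots,\omega_{t-1}$. This set is therefore closed. It has empty interior because any initial segment can be extended so that every later period is a miss. ■

This reduction to countably many pure strategies uses $M=2$. If a third expert forecasts uniformly at random and the first two always repeat his previous forecast, then they agree forever, although no single path of their forecasts has positive probability. The proof of Theorem 1 makes no such reduction and covers this case as it stands.
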